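# Preserving Old Beliefs Limits the Horizon of Admissible Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth and Meyer's restrained revision gives two guarantees. By their postulate (P), an input survives the next revision whenever it is consistent with what that revision would have produced on its own. By their property (O), a knowledge base survives any sequence of inputs none of which contradicts it. We determine how far the first guarantee can be extended while the second is kept. Call the number of later inputs over which (P) holds the *horizon* of an operator. We assume a finite propositional language with at least three atoms, and that every total preorder is the plausibility ordering of some epistemic state.

Restrained revision has horizon two, which is optimal under (O) if revision depends on the plausibility ordering alone. With richer states we construct an admissible operator that satisfies (O) and has horizon three. No enrichment reaches four: under (O) and the Darwiche-Pearl postulate (C2), receiving a sentence can turn belief in it into disbelief four inputs later. Without (C2) we construct an operator that satisfies (O) and all the other admissibility postulates, and has infinite horizon. Finally, any operator with (O) and infinite horizon that breaks no ties without reason needs a number of bits of memory exponential in the number of valuations.

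## 1. Introduction

An agent that revises its beliefs repeatedly has to decide how much its earlier inputs still count. The AGM postulates (Alchourrón, Gärdenfors, & Makinson, 1985) describe a single revision, and amount to selecting the best models of the input under a plausibility ordering (Katsuno & Mendelzon, 1991). Darwiche and Pearl (1997) added four postulates, (C1) to (C4), about two consecutive revisions. Booth and Meyer (2006) and Jin and Thielscher (2005) strengthened the last two of these to a postulate (P), which protects the last input but one. Booth and Meyer call the resulting operators *admissible*.

The most conservative admissible operator is Booth and Meyer's *restrained revision*. One of its distinguishing features is the preservation property (O): if no member of a sequence of inputs contradicts the current knowledge base, then that knowledge base is still believed at the end. Property (O) concerns sequences of every length, whereas (P) looks only one step ahead. It is natural to ask for an operator for which (P) also holds over longer sequences.

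In this paper we show exactly how much of this can be had. Say that an operator has horizon at least $k$ if (P) remains true when its single later input is replaced by up to $k$ later inputs. Suppose the language has at least three atoms and every total preorder belongs to some epistemic state. Then the largest horizon compatible with (O) is as follows.

| | Admissible | Admissible, with (C2) not required |
|---|:---:|:---:|
| Revision depends only on the ordering | 2 | 2 |
| Arbitrary epistemic states | 3 | $\infty$ |

The top row is attained by restrained revision. The bottom row is attained by two new operators, *guarded revision* and *seniority revision*. Booth and Meyer propose enriching epistemic states as the way forward for iterated revision. For the present purpose, enrichment gains exactly one step as long as (C2) is kept. Without (C2) it gains every step, but we show that an agent which breaks no ties without reason may then have to remember exactly which inputs it has received.

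The closest earlier work is that of Schwind, Konieczny, and Pino Pérez (2023). They generalise the Darwiche-Pearl postulates beyond a single iteration step, and find that very few operators on total preorders comply. Postulates on whole sequences go back at least to Lehmann (1995). So the idea of stretching a postulate over a sequence is not ours, and the top row of the table is in the spirit of the finding of Schwind et al. To our knowledge, the conflict with (O) on arbitrary states, the exact horizons, the two operators and the memory bound are new.

Our impossibility theorem applies in particular to the interval-enriched admissible operators of Booth and Chandler (2018), which build on the work of Booth and Meyer (2011), however the intervals are updated. It is modelled on the no-show paradox of voting theory (Moulin, 1988), in which a voter does better by abstaining. Property (O) takes the place of Condorcet's principle. The size of epistemic states has been studied by Liberatore (2024), who compares representations of a given total preorder. Our lower bound concerns the information needed in addition to the preorder.

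Section 2 recalls admissible and restrained revision. Section 3 defines the horizon and proves the two impossibility theorems. Sections 4 and 5 construct guarded and seniority revision. Section 6 proves the memory bound and closes with some open questions.

### 1.1 Notation

Let $V$ be the set of valuations, or *worlds*, of a propositional language with finitely many atoms. Inputs $\alpha,\beta,\gamma$ are consistent sentences, and we identify each with its non-empty set of models. Two sets *meet* if their intersection is non-empty, and otherwise each *misses* the other.

An *operator* consists of a set of epistemic states, a total preorder $\preceq_E$ on $V$ for each state $E$, and a state $E*\alpha$ for each $E$ and $\alpha$. Lower worlds are more plausible. We write $M(E)=\min(V,\preceq_E)$ for the set of models of the knowledge base $B(E)$, and we require

$$M(E*\alpha)=\min(\alpha,\preceq_E).$$

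This is the semantic form of the AGM postulates for epistemic states, in the version Booth and Meyer call RAGM. Every operator in our sense satisfies RAGM. Conversely, every RAGM operator yields one in our sense once a sentence has been fixed for each set of models (Darwiche & Pearl, 1997). We often use the following consequence.

- **(Vac)** If $\alpha$ meets $M(E)$, then $M(E*\alpha)=\alpha\cap M(E)$.

The letters $\Gamma,\Delta$ denote finite sequences of inputs, and $E*\Gamma$ is the result of revising by the members of $\Gamma$ from left to right. A *segment* of a total preorder is a non-empty set $N$ such that $v\prec w$ for all $v\in N$ and $w\notin N$. Every segment contains all the minimal worlds.

An operator is *full* if every total preorder on $V$ equals $\preceq_E$ for some $E$. It is *plain* if $\preceq_{E*\alpha}$ depends only on $\preceq_E$ and $\alpha$.

## 2. Admissible and Restrained Revision

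An operator is *admissible* if it satisfies the following three postulates. We state the first two in their semantic form.

- **(C1)** If $v,w\in\alpha$, then $v\preceq_E w$ iff $v\preceq_{E*\alpha}w$.
- **(C2)** If $v,w\notin\alpha$, then $v\preceq_E w$ iff $v\preceq_{E*\alpha}w$.
- **(P)** If $\neg\alpha\notin B(E*\beta)$, then $\alpha\in B(E*\alpha*\beta)$.

Postulate (P) is equivalent to the next condition (Booth & Meyer, 2006, Proposition 2).

- **(PR)** If $v\in\alpha$, $w\notin\alpha$ and $v\preceq_E w$, then $v\prec_{E*\alpha}w$.

*Lexicographic revision* (Nayak, 1994) puts all of $\alpha$ below its complement, keeping the order within each. *Restrained revision* makes $\min(\alpha,\preceq_E)$ the lowest level, and orders the other worlds as before except that ties are broken in favour of $\alpha$. We take both to act on the set of all total preorders, so that both are full, plain and admissible. Restrained revision also has the following property (Booth & Meyer, 2006, Proposition 6).

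- **(O)** If every member of $\Gamma$ meets $M(E)$, then $M(E*\Gamma)\subseteq M(E)$.

We shall need four elementary facts about admissible operators.

**Lemma 1.** *Let $*$ be admissible and let $F=E*\alpha$.*

(a) *If $x\prec_E y$ and $y\notin\alpha$, then $x\prec_F y$.*

(b) *If $x\preceq_E y$ and $x\in\alpha$, then $x\preceq_F y$.*

(c) *If $v\in\alpha$ and $v\in M(E*\beta)$, then $v\in M(F*\beta)$.*

(d) *If $w\notin\alpha$ and $w\in M(F*\beta)$, then $w\in M(E*\beta)$.*

**Proof.** Part (a) follows from (PR) if $x\in\alpha$, and from (C2) otherwise. Part (b) follows from (C1) if $y\in\alpha$, and from (PR) otherwise. For (c), apply (b) to $v$ and each member of $\beta$. For (d), any member of $\beta$ strictly below $w$ at $E$ would by (a) be strictly below $w$ at $F$. ∎

## 3. The Horizon of an Operator

Booth and Meyer motivate (P) with Darwiche and Pearl's example of the red bird. If that example is continued for two more inputs, restrained revision gives a strange answer.

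**Example 1.** Two visitors to an island take a distant animal for a bird. They have no opinion about its colour, whether it is a bird or not. One of them then sees that it is red, while the other is looking elsewhere. Afterwards both are told that it is not a bird, then that it is not red, and finally that it is either a red squirrel or a grey gull.

Write a world as the truth values of $\mathtt{bird}$ and $\mathtt{red}$, in that order. The last input is $\{01,10\}$, and restrained revision gives these orderings.

| Input | Visitor who saw nothing | Visitor who saw red |
|---|---|---|
| none | $11\sim10\prec01\sim00$ | $11\sim10\prec01\sim00$ |
| $\mathtt{red}$ | not received | $11\prec10\prec01\prec00$ |
| $\neg\mathtt{bird}$ | $01\sim00\prec11\sim10$ | $01\prec11\prec10\prec00$ |
| $\neg\mathtt{red}$ | $00\prec01\prec10\prec11$ | $10\prec01\prec11\prec00$ |

After the last input, the visitor who saw nothing believes the animal is red. The visitor who saw that it was red believes it is not.

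To exclude this behaviour we extend (P). In both postulates below, $\Gamma$ ranges over sequences of length between $1$ and $k$.

- **(P$_k$)** If $\neg\alpha\notin B(E*\Gamma)$, then $\alpha\in B(E*\alpha*\Gamma)$.
- **(N$_k$)** If $\alpha\in B(E*\Gamma)$, then $\neg\alpha\notin B(E*\alpha*\Gamma)$.

Thus (P$_1$) is (P). Postulate (N$_k$) is a weak consequence of (P$_k$). It forbids only the outright reversal seen in Example 1, and it will be enough for our negative results. We write (P$_\infty$) and (N$_\infty$) when the postulates hold for all $k$.

**Definition 1.** The *horizon* of an operator satisfying (P) is the supremum of the $k$ for which it satisfies (P$_k$).

There is a semantic version of (P$_k$), in which $\Delta$ ranges over sequences of length between $0$ and $k-1$.

- **(PR$_k$)** If $v\in\alpha$, $w\notin\alpha$ and $v\preceq_{E*\Delta}w$, then $v\prec_{E*\alpha*\Delta}w$.

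**Proposition 1.** *(P$_k$) and (PR$_k$) are equivalent.*

**Proof.** The known argument for $k=1$ carries over. To obtain (PR$_k$), apply (P$_k$) to the sequence $\Delta,\{v,w\}$. Conversely, let $\Gamma=\Delta,\beta$ and $v\in\alpha\cap M(E*\Gamma)$. Each $w\in\beta\setminus\alpha$ has $v\preceq_{E*\Delta}w$, and hence $v\prec_{E*\alpha*\Delta}w$. So $M(E*\alpha*\Gamma)\subseteq\alpha$. ∎

**Proposition 2.** *Lexicographic revision satisfies (P$_\infty$), and restrained revision satisfies (P$_2$).*

**Proof.** Let $v\in\alpha$ and $w\notin\alpha$. Under lexicographic revision, two worlds are ordered by the last input containing exactly one of them, if there is one. If $\Delta$ has such a member, then $v$ and $w$ are ordered alike at $E*\Delta$ and $E*\alpha*\Delta$. Otherwise $\alpha$ puts $v$ strictly first.

For restrained revision, put $F=E*\alpha$ and suppose $v\preceq_{E*\beta}w$. If $v\in M(E*\beta)$, then $M(F*\beta)$ contains $v$ by Lemma 1(c), and omits $w$ by (P). Otherwise neither world lies in $M(E*\beta)$, so $v\preceq_E w$ by the definition of the operator. Then $v\prec_F w$ by (PR), and $w\notin M(F*\beta)$ by Lemma 1(d). In both cases $v\prec_{F*\beta}w$. ∎

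Our impossibility theorems rest on the next lemma. It says that, under (O), the protection given to one world $u$ extends to any world $v$ in the same knowledge base, even if $v$ does not satisfy the inserted input.

**Lemma 2.** *Assume (O) and (N$_{d+3}$), where $d\ge0$. Let $u,v$ be distinct members of $M(E*\beta)$, and let $w\notin M(E*\beta)$. Let $\Delta$ consist of $d$ inputs, each meeting $M(E*\beta)$. If $u\in\alpha$ and $w\notin\alpha$, then*
$$v\prec_{E*\alpha*\beta*\Delta}w.$$

**Proof.** Let $\Gamma=\beta,\Delta,\{v,w\},\{u,w\}$, a sequence of length $d+3$. Applying (O) at $E*\beta$ gives $M(E*\Gamma)=\{u\}$, so $\alpha\in B(E*\Gamma)$.

If the conclusion fails, then $M(E*\alpha*\beta*\Delta*\{v,w\})$ contains $w$ and omits $u$. By (Vac), $M(E*\alpha*\Gamma)=\{w\}$. Hence $\neg\alpha\in B(E*\alpha*\Gamma)$, contradicting (N$_{d+3}$). ∎

We show first that restrained revision cannot be improved among plain operators. Neither (C1) nor (C2) is needed.

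**Theorem 1.** *If $|V|\ge4$, no full plain operator satisfies (O), (P) and (N$_3$). In particular, none satisfies (O) and (P$_3$).*

**Proof.** Suppose one does. Choose distinct worlds $u,v,w$, and let $X$ be the non-empty set of all other worlds. Put
$$\alpha=X\cup\{u\},\qquad\beta=\{u,v\},\qquad\delta=X\cup\{w\}.$$
Let $E$ have the two levels $\delta\prec\{u,v\}$. Let $D$ have the two levels $V\setminus\{v\}\prec\{v\}$, and put $E'=D*\delta$. Then $M(E)=M(E')=\delta$.

We compare $E*\alpha$ with $E'*\alpha$. In both, the lowest level is $X$. In both we have $w\prec u$, by (O) applied to the sequence $\alpha,\{w,u\}$. We have $u\prec v$ at $E*\alpha$ by (PR), and at $E'*\alpha$ by (O) applied at $D$ to $\delta,\alpha,\{u,v\}$. So both states have the ordering
$$X\prec w\prec u\prec v.$$

Lemma 2 with $d=0$ gives $v\prec w$ at $E*\alpha*\beta$. But (O), applied at $D$ to $\delta,\alpha,\beta,\{v,w\}$, gives $w\prec v$ at $E'*\alpha*\beta$. This contradicts plainness. ∎

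That proof uses two states which have the same ordering and need different treatment, so enrichment is a possible way out. One step later there is no such way out.

**Theorem 2.** *No operator having a state $E$ with $|M(E)|\ge5$ satisfies (C2), (O) and (N$_4$). In particular, if there are at least three atoms, every full admissible operator satisfying (O) has horizon at most three.*

**Proof.** Suppose one does. Choose distinct worlds $a,b,x,y,z\in M(E)$, and put
$$\alpha=\{a,x\},\qquad\beta=\{a,b,y\},\qquad\gamma=\{b,z\},\qquad G=E*\alpha*\beta*\gamma.$$
We derive a cycle in $\prec_G$.

First, $M(E*\alpha)=\alpha$, and both $\beta$ and $\{x,y\}$ meet $\alpha$. So (O) gives $x\prec_{E*\alpha*\beta}y$. Neither world is in $\gamma$, so (C2) gives $x\prec_G y$.

Second, $M(E*\beta)=\beta$, and $\gamma$ meets $\beta$. Also $a\in\alpha$, while $z$ is in neither $\alpha$ nor $\beta$. Lemma 2, with $(u,v,w)=(a,y,z)$ and $\Delta=\gamma$, gives $y\prec_G z$.

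Third, $b$ and $z$ are tied at $E$ and lie outside $\alpha$. By (C2) they are tied at $E*\alpha$, so $M(E*\alpha*\gamma)=\gamma$. Also $b\in\beta$, while $x$ is in neither $\beta$ nor $\gamma$. Apply Lemma 2 at the state $E*\alpha$, with $\beta$ inserted before $\gamma$, with $(u,v,w)=(b,z,x)$, and with $\Delta$ empty. It gives $z\prec_G x$.

Thus $x\prec_G y\prec_G z\prec_G x$, which is impossible. ∎

Some assumption of initial uncertainty is necessary here. If lexicographic revision is restricted to linear orders, every knowledge base has a single model. Then (O) follows from (Vac), and (P$_\infty$) still holds.

## 4. Guarded Revision

We now show that the bound of Theorem 2 is attained. The idea is to revise lexicographically except where something has to be protected, and to record in the state what that is.

Property (O) requires protection for each earlier knowledge base that no later input has contradicted. We store these as *guards*. A related use of earlier knowledge bases appears in Boutilier's (1996) analysis of natural revision. An inserted input can shrink a knowledge base before it becomes a guard, however. To make up for this we also store the union of the inputs received since the last belief-contravening one, including that one.

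A *guarded state* is a triple $E=(\preceq_E,\mathcal G_E,U_E)$. Here $\preceq_E$ is a total preorder, $\mathcal G_E$ is a family of its segments with $M(E)\in\mathcal G_E$, and $U_E\subseteq V$. We say that $x$ *resists $y$ for $\alpha$ at $E$* if at least one of the following holds.

- **(R1)** Some $N\in\mathcal G_E$ meets $\alpha$, contains $x$ and omits $y$.
- **(R2)** $x\in M(E)$, and $z\prec_E y$ for some $z\in\alpha\cap U_E$.

**Definition 2.** *Guarded revision* takes a guarded state $E$ and an input $\alpha$ to the following triple $E*\alpha$.

1. The ordering agrees with $\preceq_E$ within $\alpha$ and within $V\setminus\alpha$. For $x\notin\alpha$ and $y\in\alpha$, it has $x\prec y$ if $x$ resists $y$ for $\alpha$ at $E$, and $y\prec x$ otherwise.
2. The guards are $\min(\alpha,\preceq_E)$ and those members of $\mathcal G_E$ that meet $\alpha$.
3. $U_{E*\alpha}$ is $U_E\cup\alpha$ if $\alpha$ meets $M(E)$, and is $\alpha$ otherwise.

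**Proposition 3.** *Guarded revision is a full admissible operator, and it satisfies (O).*

**Proof.** If $x$ resists $y$, then $x\prec_E y$, and $x'$ resists $y'$ whenever $x'\preceq_E x$ and $y\preceq_E y'$. So the worlds outside $\alpha$ that resist a given $y\in\alpha$ form a segment of $V\setminus\alpha$, or the empty set. This set depends only on the level of $y$, and can only grow as that level rises. Clause 1 inserts the levels of $\alpha$, in their old order, just above the corresponding sets. It therefore defines a total preorder.

Postulates (C1) and (C2) hold by construction, and (PR) holds because resistance implies $\prec_E$. No world resists a member of $\min(\alpha,\preceq_E)$: a segment that meets $\alpha$ contains this set, and no world of $\alpha$ lies strictly below it. Hence $M(E*\alpha)=\min(\alpha,\preceq_E)$.

Let $N\in\mathcal G_E$ meet $\alpha$, and take $x\in N$ and $y\notin N$. If $x\notin\alpha$ and $y\in\alpha$, then $x\prec_{E*\alpha}y$ by (R1). In the other cases the same follows from (C1), (C2) or (PR). So $N$ remains a segment, and $E*\alpha$ is a guarded state. Fullness is immediate.

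Finally, if every member of $\Gamma$ meets $M(E)$, then $M(E)$ is still a guard at $E*\Gamma$. Being a segment there, it contains $M(E*\Gamma)$. ∎

**Theorem 3.** *Guarded revision satisfies (P$_3$). So, if there are at least three atoms, the largest horizon of a full admissible operator satisfying (O) is exactly three.*

**Proof.** We begin with two observations about resistance for an input $\gamma$ at a state $D$.

- **(A)** If $\gamma$ meets $M(D)$, then (R2) implies (R1), with $N=M(D)$.
- **(B)** If $D$ is the result of a revision, then (R1) with $N=M(D)$ implies (R2). Indeed $M(D)\subseteq U_D$, so any $z\in\gamma\cap M(D)$ is a witness.

Fix $E$, $\alpha$, $v\in\alpha$ and $w\notin\alpha$, and put $F=E*\alpha$. Two further observations concern these data.

- **(C)** Every guard of $E$ containing $v$ is a guard of $F$. If $v\in M(E)$, then $v\in M(F)$ and $U_F=U_E\cup\alpha$.
- **(D)** If $w$ resists a world for some input at $F$, it also does so at $E$. Indeed $w\notin M(F)$, so the resistance comes from (R1), through a guard inherited from $E$.

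Call a pair of states $(G,H)$ *favourable* if the following hold for every input $\gamma$.

(i) If $v\preceq_G w$, then $v\prec_H w$.

(ii) If $v$ resists $w$ for $\gamma$ at $G$, then it does so at $H$.

(iii) If $w$ resists $v$ for $\gamma$ at $H$, then it does so at $G$.

If $(G,H)$ is favourable, then $(G*\gamma,H*\gamma)$ satisfies (i) for every $\gamma$. This follows from (i) when $\gamma$ contains both or neither of $v,w$, from (ii) when it contains only $w$, and from (iii) when it contains only $v$. To prove (PR$_3$), it is therefore enough to show that $(E,F)$ is favourable and that $(E*\beta,F*\beta)$ is favourable for every $\beta$.

For $(E,F)$, condition (i) is (PR), and (iii) follows from (D). For (ii), resistance by (R1) persists by (C). Resistance by (R2) persists by (C) and Lemma 1(a).

Now put $G=E*\beta$ and $H=F*\beta$. Condition (i) holds because $(E,F)$ is favourable.

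*Condition (ii).* Suppose $v$ resists $w$ for $\gamma$ at $G$. If it does so through a guard inherited from $E$, that guard contains $v$ and meets $\beta$. It is then a guard of $H$, and we are done. Otherwise, by (B), we have $v\in M(G)$ and $z\prec_G w$ for some $z\in\gamma\cap U_G$. We show that (R2) holds at $H$ with the same $z$.

Lemma 1(c) gives $v\in M(H)$. If $\beta$ misses $M(E)$, then $U_G=\beta\subseteq U_H$. If $\beta$ meets $M(E)$, then $v\in M(E)\cap\alpha\cap\beta$ by (Vac), so $U_H=U_E\cup\alpha\cup\beta\supseteq U_G$. Either way $z\in U_H$. It remains to show that $z\prec_H w$, and there are three cases.

- Suppose $\beta$ contains both or neither of $z,w$. Then $z\prec_E w$, so $z\prec_F w$ by Lemma 1(a), and hence $z\prec_H w$.
- Suppose $z\in\beta$ and $w\notin\beta$. Then $w$ does not resist $z$ for $\beta$ at $E$. By (D) it does not do so at $F$, and hence $z\prec_H w$.
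- Suppose $z\notin\beta$ and $w\in\beta$. Then $z$ resists $w$ for $\beta$ at $E$. Since $z\in U_G\setminus\beta$, the input $\beta$ meets $M(E)$, and so $v\in M(E)$. By (A), the resistance comes from a guard $N$. As a segment, $N$ contains $v$, so it is a guard of $F$ by (C). Thus $z$ resists $w$ for $\beta$ at $F$, and $z\prec_H w$.

*Condition (iii).* Suppose $w$ resists $v$ for $\gamma$ at $H$. If it does so through a guard inherited from $F$, that guard contains $w$ and so differs from $M(F)$. It is then a guard of $E$ that meets $\beta$, hence a guard of $G$, and we are done. Otherwise, by (B), we have $w\in M(H)$ and $z\prec_H v$ for some $z\in\gamma\cap U_H$. We show that (R2) holds at $G$ with the same $z$.

Lemma 1(d) gives $w\in M(G)$. Since $w\in M(H)\setminus M(F)$, the input $\beta$ misses $M(F)$ by (Vac). So $z\in U_H=\beta\subseteq U_G$. It remains to show that $z\prec_G v$.

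If $v\in\beta$, then $z\prec_F v$ by (C1). So $z\prec_E v$ by Lemma 1(b), and hence $z\prec_G v$.

Suppose instead that $v\notin\beta$ and that $z\prec_G v$ fails. Then $v$ resists $z$ for $\beta$ at $E$. We show that it also does so at $F$, which contradicts $z\prec_H v$. Resistance by (R1) persists by (C). If $z\notin\alpha$, resistance by (R2) persists by (C) and Lemma 1(a).

In the remaining case we have $v\in M(E)$ and $z\in\alpha$. Since $w\in\min(\beta,\preceq_F)$ and $z\in\beta$, we have $w\preceq_F z$. As $z\in\alpha$ and $w\notin\alpha$, this means that $w$ resists $z$ for $\alpha$ at $E$. Now $\alpha$ meets $M(E)$ in $v$. So by (A) there is a guard $N$ of $E$ that meets $\alpha$, contains $w$ and omits $z$. This $N$ is a guard of $F$. It contains $v$, because $v\in M(E)$, and it meets $\beta$ in $w$. Hence $v$ resists $z$ for $\beta$ at $F$ by (R1), as required.

This proves (PR$_3$). The second assertion follows from Proposition 3 and Theorem 2. ∎

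Guarded revision can be started so that its first step is a restrained revision. Take all the segments of $\preceq_E$ as guards, and let $U_E=\emptyset$. Then $x\notin\alpha$ resists $y\in\alpha$ exactly when $x\prec_E y$ and $y\notin\min(\alpha,\preceq_E)$, which gives the restrained ordering. From such a state, the two operators yield the same knowledge bases on all sequences of at most two inputs.

## 5. Seniority Revision

Theorem 2 leaves open whether (O) and (P$_\infty$) conflict with each other, or only do so in the presence of (C2). That postulate has been questioned on other grounds. For instance, it is the one iteration postulate examined by Delgrande, Dubois, and Lang (2006) that does not follow from their postulates for prioritised merging. We show here that it is the only obstacle.

As in the work of Lehmann (1995) and of Konieczny and Pino Pérez (2000), a state is a history $h=(\alpha_1,\dots,\alpha_n)$, and $h*\alpha$ is obtained by appending $\alpha$. Beliefs are formed by accepting past inputs greedily, as in linear base revision (Nebel, 1994). The order of priority depends on the inputs already accepted, as in conditionally lexicographic preferences (Booth, Chevaleyre, Lang, Mengin, & Sombattheera, 2010). What is particular to our operator is its priority rule: *a new input ranks behind the older inputs it is consistent with, and ahead of those it contradicts.*

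For each non-empty $C\subseteq V$, called a *context*, we define a list $\Lambda_C(h)$ of the indices $1,\dots,n$. For the empty history the list is empty. The list $\Lambda_C(h*\alpha)$ consists of

1. the indices $i\le n$ with $C\cap\alpha_i\cap\alpha\ne\emptyset$, in their order in $\Lambda_C(h)$, followed by
2. the new index $n+1$, followed by
3. the remaining indices, in their order in $\Lambda_C(h)$.

Given an input $\beta$, call $i$ *eligible* in context $C$ if $C\cap\alpha_i$ meets $\beta$ and is a proper subset of $C$. The *run for $(h,\beta)$* starts with $C=V$. As long as some index is eligible, it chooses the first eligible $i$ in $\Lambda_C(h)$ and replaces $C$ by $C\cap\alpha_i$. The context shrinks at every step and always meets $\beta$. So the run stops, and its output $s(h,\beta)=C\cap\beta$ is non-empty.

**Definition 3.** *Seniority revision* has histories as its states, with $v\preceq_h w$ iff $v\in s(h,\{v,w\})$.

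**Lemma 3.** *The relation $\preceq_h$ is a total preorder, and $\min(\beta,\preceq_h)=s(h,\beta)$ for every $\beta$.*

**Proof.** Suppose $\beta'\subseteq\beta$ meets $s(h,\beta)$. Each index chosen in the run for $\beta$ is then eligible for $\beta'$ in the same context, and every index eligible for $\beta'$ is eligible for $\beta$. So the two runs coincide, and
$$s(h,\beta')=\beta'\cap s(h,\beta).$$

The rest is Arrow's (1959) argument. By the displayed equation, if $v\in s(h,\beta)$ and $w\in\beta$, then $v\preceq_h w$, and $w\preceq_h v$ holds iff $w\in s(h,\beta)$. This identifies $s(h,\beta)$ as the set of minimal elements of $\beta$. Totality is clear. For transitivity, let $u\preceq_h v\preceq_h w$ and put $S=s(h,\{u,v,w\})$. If $w\in S$ then $v\in S$, and if $v\in S$ then $u\in S$. Since $S$ is non-empty, $u\in S$, and so $u\preceq_h w$. ∎

**Lemma 4.** *We have $s(h*\alpha,V)=s(h,\alpha)$. If $\beta\subseteq\alpha$, then $s(h*\alpha,\beta)=s(h,\beta)$.*

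**Proof.** Let $\beta$ be either $V$ or a non-empty subset of $\alpha$. Compare the *new* run, for $(h*\alpha,\beta)$, with the *old* run, for $(h,\alpha\cap\beta)$.

In any context $C$, the indices eligible in the old run are exactly those that are eligible in the new run and precede $n+1$ in $\Lambda_C(h*\alpha)$. They appear in the same order in both lists. So the new run copies the old one until it reaches the old run's final context $C$.

If $C\not\subseteq\alpha$, the new run next chooses $n+1$. In either case its context is now $C\cap\alpha$. An index eligible at this point would have been eligible in the old run at $C$, so there is none. Both outputs are $C\cap\alpha\cap\beta$. ∎

Although (C2) must fail, we can keep the part of (C1) and (C2) that concerns ties.

- **(Tie)** If $v\sim_E w$ and $\alpha$ contains both or neither of $v,w$, then $v\sim_{E*\alpha}w$.

This says that a tie is broken only by an input that distinguishes the two worlds.

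**Theorem 4.** *Seniority revision is a full operator satisfying (C1), (Tie), (O) and (P$_\infty$).*

**Proof.** Lemmas 3 and 4 show that $M(h*\alpha)=\min(\alpha,\preceq_h)$ and that (C1) holds.

*Fullness.* Let $D_1\subset\dots\subset D_m=V$ be the segments of a given total preorder, and take $h=(D_1,\dots,D_m)$. These sets all meet each other, so $\Lambda_V(h)$ is $1,\dots,m$. The run for $\beta$ therefore ends in the least $D_j$ that meets $\beta$. Hence $\preceq_h$ is the given preorder.

*(Tie).* If no member of $h$ distinguishes $v$ from $w$, then no context of a run does, so $v\sim_h w$. If $\alpha_i$ distinguishes them, the run for $\{v,w\}$ cannot stop in a context containing both, because $i$ would be eligible. So two worlds are tied exactly when no past input distinguishes them. This implies (Tie).

*(O).* Suppose every member of $\Gamma$ meets $M(h)$. Consider a step of the run for $(h,V)$ that chooses $i$ in context $C$. Then $M(h)\subseteq C\cap\alpha_i$, so every member of $\Gamma$ meets $C\cap\alpha_i$. Each time a member of $\Gamma$ is appended, $i$ therefore falls in the first of the three parts of the list for $C$. In $\Lambda_C(h*\Gamma)$ it precedes all the new indices, and all the old indices it preceded before. By induction, the run for $(h*\Gamma,V)$ begins with the whole run for $(h,V)$. Hence $M(h*\Gamma)\subseteq M(h)$.

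*(P$_\infty$).* We first describe the lists explicitly. Give index $i$ the following score at position $t$:
$$
c_C(i,t)=\begin{cases}
2&\text{if } t>i\text{ and }C\cap\alpha_i\cap\alpha_t\ne\emptyset,\\
1&\text{if } t=i,\\
0&\text{otherwise.}
\end{cases}
$$
Distinct indices $i,j$ have different scores at position $\max(i,j)$. By induction on the length of $h$, index $i$ precedes $j$ in $\Lambda_C(h)$ iff $i$ has the higher score at the last position where their scores differ.

Now let $v\in\alpha\cap M(h)$, and let $h'$ be obtained by inserting $\alpha$ anywhere in $h$. We must show that $M(h')\subseteq\alpha$. Call the inserted position $p$, and keep the old names for the other positions. The scores of old indices at old positions do not change.

Suppose the run for $(h,V)$ chooses $i$ in context $C$, so that $v\in C\cap\alpha_i$. Let $j$ be another eligible old index. Let $t$ be the last old position at which the scores of $i$ and $j$ differ. Then $t\ge i$, and $i$ has the higher score there. If $p$ comes before $t$, it does not affect the comparison. If $p$ comes after $t$, then $c_C(i,p)=2$, because $v\in C\cap\alpha_i\cap\alpha$, and $j$ cannot score more. In both cases $i$ still precedes $j$ in $\Lambda_C(h')$.

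Consequently the run for $(h',V)$ copies the run for $(h,V)$ unless and until it chooses $p$. If it does choose $p$, its output is contained in $\alpha$. If it does not, it stops in the context $M(h)$. This context meets $\alpha$, and yet $p$ is not eligible there, so it is contained in $\alpha$. ∎

It is easy to see where (C2) gives way. Start from the empty history and use the three inputs in the proof of Theorem 2. After $\alpha,\beta$, the list for $V$ puts $\alpha$ first, so $x\prec y$. The input $\gamma$ contradicts $\alpha$ but not $\beta$, so the order of priority becomes $\beta,\gamma,\alpha$, and now $y\prec x$. Although $\gamma$ excludes both worlds, it has discredited the input that supported $x$.

Lexicographic, restrained and seniority revision together show that no part of the impossibility is redundant.

**Corollary 1.** *Suppose there are at least three atoms. Among full operators satisfying (C1) and (P), any two of (C2), (O) and (P$_\infty$) can hold together, but all three cannot.*

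## 6. How Much to Remember

Seniority revision does not need the whole history. For each context $C$, replace the indices in $\Lambda_C(h)$ by the inputs they name, and delete all but the first occurrence of each input. Copies of one input always agree on eligibility and on the consistency test in the update rule. So the reduced lists determine both the outputs of all runs and their own updates. There are fewer than $2^{|V|}$ lists, each with fewer than $2^{|V|}$ entries of $|V|$ bits. Thus $|V|\cdot4^{|V|}$ bits suffice.

This is far more than the $O(|V|\log|V|)$ bits of a total preorder. We now show that, given (Tie), exponentially many bits are unavoidable. We need a version of Lemma 2 that can be applied repeatedly.

**Definition 4.** Let $S$ be a set of at least two worlds, and let $w\notin S$. We say that $S$ *blocks $w$ at $G$* if $w\notin M(G*\Delta)$ for every sequence $\Delta$, possibly empty, whose members all meet $S$.

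**Lemma 5.** *Assume (O) and (N$_\infty$), and let $|S|\ge2$.*

(a) *If $S\subseteq M(G)$ and $w\notin M(G)$, then $S$ blocks $w$ at $G$.*

(b) *Suppose $S$ blocks $w$ at $G*\Gamma$, where $\Gamma$ may be empty. If $\alpha$ meets $S$ and omits $w$, then $S$ blocks $w$ at $G*\alpha*\Gamma$.*

**Proof.** Part (a) follows directly from (O). For (b), choose $u\in\alpha\cap S$ and $v\in S\setminus\{u\}$. Suppose that $w\in M(G*\alpha*\Gamma*\Delta)$, where every member of $\Delta$ meets $S$. Put $\Gamma'=\Gamma,\Delta,\{v,w\},\{u,w\}$. Two applications of (Vac) give $M(G*\alpha*\Gamma')=\{w\}$. But blocking gives $M(G*\Gamma')=\{u\}$. This contradicts (N$_\infty$). ∎

Part (b) allows an input that meets $S$ and omits $w$ to be inserted anywhere in a history without lifting the block.

**Theorem 5.** *Let an operator satisfy (O), (Tie) and (N$_\infty$), and let $|M(E)|\ge2r+2$, where $r\ge1$. Then there are $2^r$ inputs with the following property. After any sequence of them has been applied to $E$, the resulting state determines exactly which of them occurred. In particular, at least $2^{2^r}$ states are reachable from $E$.*

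**Proof.** Choose distinct worlds $a$, $q$ and $y_i^0,y_i^1$ (for $1\le i\le r$) in $M(E)$. For $\sigma\in\{0,1\}^r$, put
$$\alpha_\sigma=\{a\}\cup\{y_i^{\sigma_i}:1\le i\le r\}.$$
For a sequence $\Sigma$ of such strings, let $E_\Sigma$ be the result of revising $E$ by the corresponding inputs.

Fix $\tau\in\{0,1\}^r$. For $1\le j\le r$, put
$$Q_j=\{q\}\cup\{y_i^{1-\tau_i}:i>j\},\qquad\beta_j=Q_j\cup\{y_j^{\tau_j}\}.$$
The theorem follows from the claim that these inputs test for $\tau$:
$$q\in M(E_\Sigma*\beta_1*\dots*\beta_r)\quad\text{iff}\quad\tau\text{ does not occur in }\Sigma.$$

*Suppose $\tau$ occurs in $\Sigma$.* We have $M(E*\alpha_\tau)=\alpha_\tau$, so $\alpha_\tau$ blocks $q$ at $E*\alpha_\tau$ by Lemma 5(a). Every $\alpha_\sigma$ meets $\alpha_\tau$ in $a$ and omits $q$. Insert the remaining members of $\Sigma$ one at a time, using Lemma 5(b). This shows that $\alpha_\tau$ blocks $q$ at $E_\Sigma$. Each $\beta_j$ meets $\alpha_\tau$ in $y_j^{\tau_j}$, so $q\notin M(E_\Sigma*\beta_1*\dots*\beta_r)$.

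*Suppose $\tau$ does not occur in $\Sigma$.* Let $\Sigma_j$ be the subsequence consisting of the strings that agree with $\tau$ at every coordinate $i>j$. Put
$$F_j=E_{\Sigma_j}*\beta_1*\dots*\beta_j.$$
We prove by induction that $Q_j\subseteq M(F_j)$. The case $j=r$ is what we need, since $\Sigma_r=\Sigma$ and $Q_r=\{q\}$.

A string in $\Sigma_1$ differs from $\tau$ exactly in the first coordinate, so its input misses $\beta_1$. By (Tie), the worlds of $\beta_1$ are all tied at $E_{\Sigma_1}$. Hence $M(F_1)=\beta_1\supseteq Q_1$.

Assume that $Q_j\subseteq M(F_j)$ with $j<r$, and write $y=y_{j+1}^{\tau_{j+1}}$. We have $|Q_j|\ge2$, and $y\notin M(F_j)$ because $y\notin\beta_j$. So $Q_j$ blocks $y$ at $F_j$ by Lemma 5(a).

The strings of $\Sigma_{j+1}$ that are not in $\Sigma_j$ differ from $\tau$ at coordinate $j+1$. Their inputs therefore omit $y$, and meet $Q_j$ in $y_{j+1}^{1-\tau_{j+1}}$. Inserting them one at a time shows that $Q_j$ blocks $y$ at
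$$G=E_{\Sigma_{j+1}}*\beta_1*\dots*\beta_j.$$
Now $F_{j+1}=G*\beta_{j+1}$, and $\beta_{j+1}=Q_{j+1}\cup\{y\}$ meets $Q_j$ in $q$. Hence $M(F_{j+1})\subseteq Q_{j+1}$.

Each input from $\Sigma_{j+1}$ misses $Q_{j+1}$, and each of $\beta_1,\dots,\beta_j$ contains it. By (Tie), the worlds of $Q_{j+1}$ are all tied at $G$. So $M(F_{j+1})=Q_{j+1}$, which completes the induction. ∎

A full operator has a state with $M(E)=V$, so we may take $r=|V|/2-1$. Together with the reduced form of seniority revision, this gives the following.

**Corollary 2.** *Suppose there are at least two atoms. The least number of bits needed to store the states of a full operator satisfying (O), (Tie) and (P$_\infty$) is at least $2^{|V|/2-1}$ and at most $|V|\cdot4^{|V|}$. It is thus $2^{\Theta(|V|)}$, which is doubly exponential in the number of atoms.*

For large languages, then, the states of such an operator cannot consist of a fixed number of total preorders, such as the pair suggested by Booth and Meyer (2006). Nor can they consist of an ordering of two copies of each world, as in their later interval model (Booth & Meyer, 2011).

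To conclude, the two guarantees of restrained revision limit each other. For full operators over at least three atoms, an admissible operator that satisfies (O) can extend (P) to three later inputs and no further. It can be extended to all later inputs if (C2) is given up, and under (Tie) the cost is the memory described in Corollary 2.

Three questions remain. The proof of Theorem 2 uses five worlds, so it does not cover languages with two atoms. We do not know whether (Tie) can be removed from Theorem 5, since an operator that breaks ties arbitrarily has knowledge bases with fewer models, and (O) then asks less of it. Finally, we have constructed guarded and seniority revision but have not characterised them by postulates, as Booth and Meyer did for restrained revision.
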